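# SHARP THRESHOLDS FOR A GRADIENT SYSTEM WITH IRREGULAR MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a function with $L$-Lipschitz gradient on a Hilbert space. We determine how much irregularity the system

$$(S)\qquad \dot x(t)+\frac1{k(t)}\int_{t_0}^t h(s)\,\nabla\Phi(x(s))\,ds=0$$

tolerates in its continuous positive weights $h,k$. Suppose that $k(t)\sim\int_{t_0}^th$, and let $\tau$ be the upper limit of the mean age of the averaged gradients. If $\Phi$ is convex and has a minimizer, every trajectory converges weakly to a minimizer provided that $L\tau<\kappa_1\approx1.4696$. The constant is the root of an explicit equation and is optimal: at the threshold, there are smooth weights for which all nonzero trajectories of $\Phi(x)=Lx^2/2$ are unbounded. A lower bound on the forgetting rate $h/k$ leads to a second optimal constant, $\kappa_2\approx3.045$. For long memories and convex coercive potentials, we find the critical size of the perturbations of the weights under which Cabot's theorem on the energy remains true.

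*Mathematics Subject Classification.* 34G20, 34D05, 34K20, 90C25.

*Key words and phrases.* Averaged gradient system, memory effect, mean delay, absolute stability, parametric resonance.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and let $\Phi:H\to\mathbb R$ be of class $\mathcal C^1$. Cabot [5] studied the minimization of $\Phi$ by means of the system

$$(S)\qquad \dot x(t)+\frac1{k(t)}\int_{t_0}^t h(s)\,\nabla\Phi(x(s))\,ds=0,\qquad t\ge t_0,$$

where $h$ and $k$ are continuous and positive. Put

$$K(t)=\int_{t_0}^th(s)\,ds,\qquad A(t)=\frac1{K(t)}\int_{t_0}^t(t-s)h(s)\,ds=\frac1{K(t)}\int_{t_0}^tK(s)\,ds .$$

If $k\sim K$ at infinity, then $-\dot x(t)$ is asymptotically an average of past gradients. We call $A(t)$ their *mean age* and $h/k$ the *forgetting rate*.

The theme of [5] is that convergence depends on how strongly the average favors recent gradients. The positive results there assume that $hk$ is nondecreasing and that

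$$\eta=\frac{\dot hk+h\dot k}{h^{3/2}k^{1/2}} \tag{1}$$

is nonincreasing. A change of time then turns $(S)$ into the equation $\ddot y+b(s)\dot y+\nabla\Phi(y)=0$ with $b\ge0$, studied in [6] and later in [2]. For power weights this includes Nesterov's damping $b(s)=\alpha/s$, where the threshold for convergence with all smooth convex potentials is now known to be $\alpha=3$; see [12] and its references. Stochastic versions of $(S)$ appear in [7, 14]. Boţ and Csetnek [4] let both coefficients of the second-order equation vary, again monotonically.

Monotonicity of $hk$ is not part of the notion of an average, and without it the mechanical energy can increase. This paper asks how far the convergence results of [5] extend to such weights. We assume throughout that $\nabla\Phi$ is globally $L$-Lipschitz with $L>0$, whereas [5] only needs Lipschitz continuity on bounded sets.

Suppose that $k\sim K$ and that $\Phi$ is convex with a minimizer. In section 5 we show that each of the conditions

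$$L\,\limsup_{t\to+\infty}A(t)<\kappa_1\approx1.4696,\qquad\qquad L<\kappa_2\,\liminf_{t\to+\infty}\frac{h(t)}{k(t)},\quad\kappa_2\approx3.045,$$

implies weak convergence of the trajectories and $\Phi(x(t))-\min\Phi=o(1/t)$. For a nonconvex $\Phi$ that is bounded below, each implies $\nabla\Phi(x(t))\to0$. Both statements become false if equality is allowed, already for a quadratic potential on the line.

Section 6 treats long memories. We start from weights $h_0,k_0$ that satisfy the hypotheses of [5, Prop. 4.2] with $\eta\to0$, and perturb them while keeping $k\sim k_0$. The critical size for the relative perturbation of the product $h_0k_0$ is $\pi\eta/(4\sqrt L)$. Below it, the energy converges to $\min\Phi$ for every convex coercive $\Phi$. Above it, trajectories can be unbounded.

The closest relatives of the first condition concern scalar delay equations. They are the $3/2$ theorem of Myshkis and Yorke, which bounds the maximal delay [17], Krisztin's bounds on weighted sums of delays [9], and the mean-delay criterion of Bernard and Crauste for linear equations with a time-invariant kernel [3]. The idea of building a Lyapunov function from the most unstable motion comes from the theory of absolute stability [11, 15], whose methods cover the scalar quadratic case of the second condition. The resonance used in section 6 is the classical one of Wigner and von Neumann; see [16, 8] for the linear theory.

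Our contribution is to identify the worst weights of given mean age, and to prove that in all three problems no potential, in any dimension, is worse than $Lx^2/2$. Such a reduction is not automatic: it fails for the discrete heavy ball method [10]. It rests on a scalar differential inequality (section 3) and on an energy built from the overshoot of the linear model (sections 2 and 4).

## 2. A MODEL EXAMPLE WITH RESTARTS

Let $H=\mathbb R$ and $\Phi(x)=\lambda x^2/2$ with $\lambda>1/4$. Suppose that $\dot k=h$, and set $r=h/k$, $p=\lambda x$, $m=-\dot x$ and $a=\frac1k\int_{t_0}^tk$. Then

$$\dot p=-\lambda m,\qquad \dot m=r\,(p-m),\qquad \dot a=1-ra. \tag{2}$$

We regard $r\ge0$ as a control. Define

$$Q_\lambda(y)=y^2-y+\lambda,\qquad T_\lambda(y)=\int_y^{+\infty}\frac{dv}{Q_\lambda(v)},\qquad n_\lambda(y)=\sqrt{Q_\lambda(y)}\;e^{-T_\lambda(y)/2}.$$

We omit the index $\lambda$ when it is clear.

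**Lemma 2.1.** *Let $r\equiv1$ and $(m,p)(0)=(1,1-y)$. Then $m$ first vanishes at time $T(y)$, and $p(T(y))=-n(y)$.*

*Proof.* While $m>0$, the function $\xi=1-p/m$ satisfies $\dot\xi=Q(\xi)$, and $\dot m=-\xi m$. Hence $m>0$ on $[0,T(y))$, and $\xi\to+\infty$ at $T(y)$. At that time $m=0$ and $p\le0$. The quantity $m^2Q(\xi)=p^2-pm+\lambda m^2$ has logarithmic derivative $-1$, which gives the value of $p^2$. □

A very large value of $r$, applied for a short time, nearly replaces $(p,m,a)$ by $(p,p,0)$. We call this replacement a *restart* and consider two ideal cycles.

- *Cycle 1.* Restart, take $r=0$ for one unit of time, then take $r=1$ until $m$ vanishes. After the restart we have $a\le1$.
- *Cycle 2.* Restart, then take $r=1$ until $m$ vanishes. After the restart we have $a\le1$, and $r\ge 1$ throughout.

By Lemma 2.1, cycle $i$ multiplies $p$ by $-\rho_i(\lambda)$, where

$$\rho_1(\lambda)=n_\lambda(\lambda)=\lambda\,e^{-T_\lambda(\lambda)/2},\qquad \rho_2(\lambda)=n_\lambda(0)=\sqrt\lambda\;e^{-T_\lambda(0)/2}.$$

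Both $T_\lambda(\lambda)$ and $T_\lambda(0)$ decrease with $\lambda$, so

$$\rho_i(\theta\lambda)\ge\sqrt\theta\,\rho_i(\lambda)\qquad\text{for }\theta\ge1. \tag{3}$$

Since $\rho_i(1)<1$, there is a unique $\kappa_i>1$ with $\rho_i(\kappa_i)=1$. Writing $\nu_i=\sqrt{4\kappa_i-1}$ and evaluating the integrals, we obtain

$$\nu_1\ln\kappa_1=2\arctan\frac1{\nu_1},\qquad \nu_2\ln\kappa_2=\pi+2\arctan\frac1{\nu_2}. \tag{4}$$

The only numerical fact needed in the proofs is $1<\kappa_1<3/2$. The upper bound follows from $\sqrt5\ln\frac32>\frac2{\sqrt5}>2\arctan\frac1{\sqrt5}$.

**Lemma 2.2.** *The function $n$ is strictly increasing and convex on $[0,+\infty)$. On this interval the function*

$$U(y)=\frac{n(y)^2-(1-y)^2}{2\lambda}$$

*is bounded and satisfies $U'>0$. Moreover,*

$$\lambda U'(y)-(1-y)=2yU(y)+y(1-y)U'(y)=y\,e^{-T(y)}. \tag{5}$$

*Proof.* Differentiation gives $n'=yn/Q$ and $n''=\lambda n/Q^2$. This proves the first assertion, and (5) follows by substitution.

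By (5), $\lambda U'=ye^{-T}+1-y$, which is positive for $0\le y\le1$. For $y>1$ we have

$$-\ln\Big(1-\frac1y\Big)-T(y)=\int_y^{+\infty}\frac{\lambda\,dv}{(v^2-v)\,Q(v)}>0,$$

so $ye^{-T(y)}>y-1$ and again $U'(y)>0$. The last integral is $O(y^{-3})$ at infinity. Therefore $n(y)^2=Q(y)(1-1/y)(1+O(y^{-3}))=(y-1)^2+O(1)$, and $U$ is bounded. □

## 3. GLOBAL EXISTENCE AND A SCALAR INEQUALITY

System $(S)$ is equivalent to $\dot x=-P/k$, $\dot P=h\nabla\Phi(x)$, $P(t_0)=0$. Since $\nabla\Phi$ is globally Lipschitz, each initial point determines a unique solution of class $\mathcal C^1$ on $[t_0,+\infty)$.

We will use changes of time that bring $(S)$ to the form

$$x'=-m,\qquad m'=c(s)\,g-b(s)\,m,\qquad g=\nabla\Psi(x),\qquad s\ge s_0. \tag{6}$$

Here $b$ and $c$ are continuous, $c\ge0$, and $\nabla\Psi$ is $\ell$-Lipschitz.

**Proposition 3.1.** *Let $(x,m)$ solve (6). On the open set $\{m\ne0\}$ the function $z=\langle g,m\rangle/|m|^2$ is locally Lipschitz, and almost everywhere on this set*

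$$\Psi(x)'=-z|m|^2,\qquad (|m|^2)'=2(cz-b)|m|^2,\qquad z'\ge-\ell+bz-cz^2. \tag{7}$$

*Proof.* The two identities follow directly from (6). The map $g$ is locally Lipschitz, and $|g'|\le\ell|m|$ almost everywhere. The Cauchy–Schwarz inequality gives $|g|^2\ge z^2|m|^2$. Thus

$$\langle g,m\rangle'=\langle g',m\rangle+c|g|^2-b\langle g,m\rangle\ge(-\ell+cz^2-bz)|m|^2 .$$

It remains to use $z'=\langle g,m\rangle'/|m|^2-2z(cz-b)$. □

Equality holds in (7) for $\Psi(x)=\ell x^2/2$ on the line. Hence an energy $\Psi(x)+|m|^2u$ that decreases for this model decreases for every potential, provided that $u$ is nonincreasing in $z$. The next lemma handles the zeros of $m$, where $z$ is undefined. We write $v_\pm=\max(\pm v,0)$.

**Lemma 3.1.** *Let $(x,m)$ solve (6), and let $f$ be continuous. Let $V:[s_0,+\infty)\to\mathbb R$ be locally Lipschitz on $\{m\neq0\}$ and satisfy*

$$0\le V\le C\big(|m|^2+\langle g,m\rangle_-\big). \tag{8}$$

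*If $(\Psi(x)+V)'\le f|m|^2$ almost everywhere on $\{m\ne0\}$, then $\Psi(x)+V-\int_{s_0}^sf|m|^2$ is nonincreasing on $[s_0,+\infty)$.*

*Proof.* This function is continuous by (8). It therefore suffices to show that its upper right Dini derivative is nonpositive everywhere. This is clear on $\{m\neq0\}$.

Let $m(s_1)=0$. Then $m(s)=c(s_1)g(s_1)(s-s_1)+o(s-s_1)$, and

$$\langle g(s),m(s)\rangle=c(s_1)|g(s_1)|^2(s-s_1)+o(s-s_1).$$

By (8), $V(s)=o(s-s_1)$ as $s\downarrow s_1$. The other two terms have derivative zero at $s_1$. □

## 4. AN ENERGY FUNCTION FOR SHORT MEMORIES

**Proposition 4.1.** *Let $(x,m)$ solve (6) with $b=c=r$. Let $a:[s_0,+\infty)\to[0,1]$ be of class $\mathcal C^1$ with $a'=1-ra$. Assume that either*

(i) *$\ell<\kappa_1$, or*

(ii) *$\ell<\kappa_2$ and $r\ge1$.*

*Then there are $\varepsilon>0$ and a function $V$ satisfying (8) such that $\Psi(x)+V+\varepsilon\int_{s_0}^s|m|^2$ is nonincreasing.*

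*Proof.* Put $\xi=1-z$. Then (7) becomes

$$\Psi(x)'=-(1-\xi)|m|^2,\qquad(|m|^2)'=-2r\xi|m|^2,\qquad \xi'\le\ell-r\xi(1-\xi).$$

For a function $u(\xi,a)$ of class $\mathcal C^1$, set

$$D[u]=\ell\,\partial_\xi u+\partial_au,\qquad R[u]=2\xi u+\xi(1-\xi)\,\partial_\xi u+a\,\partial_au .$$

At almost every time when $m\neq0$ and $\partial_\xi u\ge0$, we have

$$\big(|m|^2u(\xi,a)\big)'\le|m|^2\big(D[u]-rR[u]\big). \tag{9}$$

We first construct a locally Lipschitz function $u$ on $\mathbb R\times[0,1]$, with $0\le u\le C(1+\xi_+)$, and a constant $d>0$ such that

$$\big(\Psi(x)+|m|^2u(\xi,a)\big)'\le-d\,|m|^2\,\mathbf 1_{\{\xi\le1\}}\qquad\text{a.e. on }\{m\neq0\}. \tag{10}$$

The function $u$ will consist of finitely many smooth pieces. Two locally Lipschitz functions of $s$ have the same derivative almost everywhere on the set where they agree, so (10) can be checked piece by piece. In both cases we take $u=0$ for $\xi\le0$. There $\Psi(x)'\le-|m|^2$, so (10) holds for any $d\le 1$.

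*Step 1: definition of $u$ in case (i).* We use the functions of section 2 with $\lambda=\kappa=\kappa_1$. Put $\mu=n(2\kappa/3)^2$. Since $1<\kappa<3/2$,

$$0<\mu<n(1)^2<n(\kappa)^2=1 .$$

For $\xi\ge0$, let $y=\xi+\kappa(1-a)$ and

$$u_1=\frac{n(y)^2-(1-\xi)^2}{2\kappa},\qquad u_2=\mu\,\frac{1-(1-\xi)^2}{2\kappa}.$$

In the linear model, $m^2u_1$ is the change of the potential up to the next turning point when $r$ is kept as small as the constraint $a\le1$ permits. The function $u_2$ is needed because $R[u_1]$ can be negative. Define

$$u=\max(u_1,u_2)\quad\text{for }0\le\xi\le1,\qquad\qquad u=u_1\quad\text{for }\xi\ge1 .$$

We have

$$2\kappa\,(u_1-u_2)=n(y)^2-\mu-(1-\mu)(1-\xi)^2. \tag{11}$$

At $\xi=0$ we have $y\le\kappa$, so $u_1\le u_2=0$. Since $y\ge\xi$ and $n(1)^2>\mu$, there is $\xi_1\in(0,1)$ such that $u_1>u_2$ on $[\xi_1,1]\times[0,1]$. Thus the pieces match, and $u$ is locally Lipschitz. Next,

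$$\partial_\xi u_1=U'(y)+1-a>0,\qquad \kappa\,\partial_\xi u_1+\partial_au_1=1-\xi. \tag{12}$$

So $u$ is nondecreasing in $\xi$, and hence nonnegative. The bound $u\le C(1+\xi_+)$ holds because $U$ is bounded and $0\le y-\xi\le\kappa$.

*Step 2: proof of (10) in case (i).* Consider first the points with $0\le\xi\le1$ where $u=u_2$. There $\xi\le\xi_1$, $\partial_\xi u_2\ge0$ and $R[u_2]=\mu\xi/\kappa\ge0$. Also

$$D[u_2]-(1-\xi)=\Big(\frac{\ell\mu}\kappa-1\Big)(1-\xi)\le-(1-\mu)(1-\xi_1).$$

By (9), this proves (10) on that piece.

Consider now the points with $\xi\ge0$ where $u=u_1$. Using $R[(1-\xi)^2]=0$, $n'=yn/Q$ and $\kappa a=\kappa-y+\xi$, we find

$$R[u_1]=\frac{n(y)^2}{\kappa Q(y)}\Big(\xi Q(y)+y(y-\xi^2-\kappa)\Big)=\frac{n(y)^2}{\kappa Q(y)}\,(y-\xi)\big(y(1+\xi)-\kappa\big).$$

We claim that $y(1+\xi)\ge\kappa$ at these points. If $\xi\ge1$, then $y(1+\xi)\ge2>\kappa$.

For $0\le\xi\le1$, consider $\psi(\xi)=n\big(\kappa/(1+\xi)\big)^2$. By Lemma 2.2 it is convex and decreasing, with $\psi(0)=1$ and $\psi(1/2)=\mu$. Hence

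$$\psi(\xi)\le\mu+(1-\mu)(1-2\xi)_+\le\mu+(1-\mu)(1-\xi)^2\le n(y)^2,$$

where the last inequality follows from (11) and $u_1\ge u_2$. Since $n$ is strictly increasing, $y\ge\kappa/(1+\xi)$, as claimed.

Thus $R[u_1]\ge0$ on this piece. By (12),

$$D[u_1]-(1-\xi)=-(\kappa-\ell)\,\partial_\xi u_1\le-(\kappa-\ell)\,U'(y)<0 .$$

When $\xi\le1$ we have $y\in[0,1+\kappa]$, and $U'$ has a positive minimum on that interval. This completes the proof of (10) in case (i).

*Step 3: case (ii).* Take $\lambda=\kappa_2$, so that $U(0)=0$, and put $u=U(\xi)$ for $\xi\ge0$. By (5), $R[u]=\kappa_2U'(\xi)-(1-\xi)\ge0$. Since $r\ge1$,

$$D[u]-(1-\xi)-rR[u]\le D[u]-(1-\xi)-R[u]=-(\kappa_2-\ell)\,U'(\xi).$$

Lemma 2.2 now gives (10) and the bounds on $u$.

*Step 4: dissipation for $\xi>1$.* Let $\chi$ be of class $\mathcal C^1$, with $\chi=0$ on $(-\infty,1/2]$, $\chi=1$ on $[1,+\infty)$ and $0\le\chi'\le3$. The function $v=(2-a)\chi(\xi)$ satisfies $\partial_\xi v\ge0$ and

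$$R[v]=\big(2\xi(2-a)-a\big)\chi+\xi(1-\xi)(2-a)\chi'\ge0 .$$

Moreover $D[v]=\ell(2-a)\chi'-\chi$ is at most $6\ell$, and it equals $-1$ for $\xi>1$.

Let $\varepsilon=d/(1+6\ell)$. Put $V=|m|^2(u+\varepsilon v)$ where $m\ne0$, and $V=0$ elsewhere. By (9) and (10), $(\Psi(x)+V)'\le-\varepsilon|m|^2$ almost everywhere on $\{m\ne0\}$. Condition (8) holds because $\xi_+|m|^2\le|m|^2+\langle g,m\rangle_-$. Lemma 3.1 concludes the proof. □

## 5. CONVERGENCE OF TRAJECTORIES FOR SHORT MEMORIES

### 5.1. Non-convergence at the thresholds

**Theorem 5.1.** *Let $H=\mathbb R$ and $\Phi(x)=Lx^2/2$. For each of the conditions*

$$\text{(i)}\quad L\limsup_{t\to+\infty}A(t)\le\kappa_1,\qquad\qquad\text{(ii)}\quad L\le\kappa_2\liminf_{t\to+\infty}\frac{h(t)}{k(t)},$$

*there are positive maps $h,k$ of class $\mathcal C^\infty$ that satisfy it, with $k=1+K\sim K$, and such that every solution of $(S)$ with $x(t_0)\ne0$ has*

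$$\liminf_{t\to+\infty}x(t)=-\infty,\qquad\limsup_{t\to+\infty}x(t)=+\infty .$$

*Proof.* Let $i\in\{1,2\}$ be the number of the condition. A linear change of time preserves $LA$ and $Lk/h$, so we may assume that $L=\kappa_i$. We construct a smooth positive function $r$ and set $k=\exp\int_{t_0}^tr$ and $h=rk$. Then $(S)$ is system (2) with $\lambda=\kappa_i$ and $m(t_0)=a(t_0)=0$. By linearity it suffices to treat $p(t_0)=1$.

Put $t_1=t_0$ and $\theta_j=1+1/j$. Suppose that $r$ is defined up to $t_j$ and that $p(t_j)\ne0$.

First take $r=N$ for a time $N^{-1/2}$. The quantity $\max(|p|,|m|)$ grows at most at the exponential rate $\lambda$, whatever $r\ge0$ is. So $p$ varies by $O(N^{-1/2})$ during this stage. From the equations

$$\frac{d}{dt}(p-m)=-N(p-m)-\lambda m,\qquad \dot a=1-Na,$$

we see that the final state tends to $(p(t_j),p(t_j),0)$ as $N\to+\infty$. During this stage $a\le a(t_j)+N^{-1/2}$.

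Next apply the control that follows the restart in cycle $i$ for the parameter $\theta_j\kappa_i$, with its durations multiplied by $\theta_j$ and its values divided by $\theta_j$. After an exact restart, this control would keep $a\le\theta_j$ and multiply $p$ by $-\rho_i(\theta_j\kappa_i)$. By (3), $\rho_i(\theta_j\kappa_i)\ge\theta_j^{1/2}$.

Fix $N$ large, and let $t_{j+1}$ be the end of the second stage. On a compact interval, solutions of (2) depend continuously on $r\in L^1$, for the uniform norm. We may therefore replace our step function by a smooth positive function, equal to $1$ near $t_j$ and $t_{j+1}$, in such a way that

$$\frac{p(t_{j+1})}{p(t_j)}\le-\theta_j^{1/3},\qquad a(t_{j+1})\le\theta_j+\frac1j,\qquad \max_{[t_j,t_{j+1}]}a\le\max\big(a(t_j),\theta_j\big)+\frac1j .$$

If $i=2$, we can also keep $r\ge1/\theta_j$ on $[t_j,t_{j+1}]$.

The durations of the second stages are bounded below, so $t_j\to+\infty$. We have $\limsup a\le1$. Since $k\ge1$ and $\int_{t_0}^tk=ak$, this forces $k\to+\infty$. Hence $k\sim K$, and $A\le ak/K$ gives $\limsup A\le1$. If $i=2$, we also have $\liminf h/k\ge1$. Finally, the numbers $p(t_j)$ alternate in sign, and $|p(t_{j+1})|\ge(j+1)^{1/3}$. □

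**Remark 5.1.** These weights satisfy the integral condition of [5, Theorem 5.2], namely $\int^{+\infty}(hk)^\epsilon/k<+\infty$, for every $\epsilon\in(0,1/2)$. Indeed $k$ grows at least exponentially because $a$ is bounded, and $(hk)^\epsilon/k\le(1+\dot k/k)\,k^{2\epsilon-1}$.

The divergence comes from the irregularity of the weights. For $h=e^{t/\tau}$ and $k=\tau h$, system $(S)$ is a heavy ball equation. For a convex potential with a minimizer, its trajectories converge weakly however large the mean age $\tau$ is [1].

### 5.2. Convergence below the thresholds

**Theorem 5.2.** *Let $h,k$ be continuous and positive, with $k\sim K$. Let $\Phi:H\to\mathbb R$ be bounded below, with $L$-Lipschitz gradient. Assume one of the conditions*

$$\text{(i)}\quad L\limsup_{t\to+\infty}A(t)<\kappa_1,\qquad\qquad\text{(ii)}\quad L<\kappa_2\liminf_{t\to+\infty}\frac{h(t)}{k(t)} .$$

*Then every solution $x$ of $(S)$ has the following properties.*

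(a) *The maps $\dot x$ and $\nabla\Phi(x)$ are square integrable and tend to $0$, and $\Phi(x(t))$ has a finite limit.*

(b) *If $\Phi$ is convex and $\operatorname{argmin}\Phi\ne\emptyset$, then $\Phi(x(t))-\min\Phi=o(1/t)$, and $x(t)$ converges weakly to a minimizer of $\Phi$.*

*Proof.* In case (i), choose $\tau>\limsup A$ with $L\tau<\kappa_1$. In case (ii), choose $\tau>0$ with $\tau\liminf h/k>1$ and $L\tau<\kappa_2$. Set $\Psi=\tau\Phi$ and $\ell=\tau L$, and use the time

$$s=\frac1\tau\int_{t_0}^t\frac Kk\ \sim\ \frac t\tau .$$

We keep the same letters for functions of $t$ and of $s$. For $s>0$, define

$$m(s)=\frac1{K(s)}\int_0^sg(\sigma)\,dK(\sigma),\qquad r=\frac{K'}K=\frac{\tau hk}{K^2},\qquad a(s)=\frac1{K(s)}\int_0^sK(\sigma)\,d\sigma ,$$

where $g=\nabla\Psi(x)$. Then $x'=-m$, $m'=r(g-m)$ and $a'=1-ra$.

Since $k\sim K$, we have $a\sim A/\tau$ and $r\sim\tau h/k$. In case (i) this gives $\limsup a<1$. In case (ii) it gives $\liminf r>1$, and then $\limsup a<1$ by the equation for $a$. So Proposition 4.1 applies on some interval $[s_0,+\infty)$. The function $W=\Psi(x)+V$ is nonincreasing there and bounded below. Moreover $m\in L^2(0,+\infty)$, since $m$ is an average of $g$ and is therefore bounded near $0$.

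We next show that the memory has an exponential tail. Since $a(s)\le s$, the number $\bar a=\sup_{s>0}a(s)$ is finite. The function $J(s)=\int_0^sK$ satisfies $J'/J\ge1/\bar a$. For $0\le\sigma\le s-\bar a$, it follows that

$$\bar aK(\sigma)\le J(\sigma+\bar a)\le J(s)\,e^{1-(s-\sigma)/\bar a}\le\bar aK(s)\,e^{1-(s-\sigma)/\bar a}.$$

Put $\omega(\sigma)=e^{1-\sigma/\bar a}$ for $\sigma\ge0$. Since $K$ is increasing, we conclude that

$$K(\sigma)\le\omega(s-\sigma)K(s)\qquad\text{for all }0\le\sigma\le s. \tag{13}$$

(a) We have $|g(s)-g(\sigma)|\le\ell\int_\sigma^s|m|$. Averaging in $\sigma$ and using Fubini's theorem and (13), we get

$$|g(s)-m(s)|\le\frac{\ell}{K(s)}\int_0^sK(\sigma)|m(\sigma)|\,d\sigma\le\ell\,(\omega*|m|)(s).$$

The convolution belongs to $L^2$ and tends to $0$. Hence $g\in L^2$. Since $|g'|\le\ell|m|\in L^2$, we obtain $g\to0$, and then $m\to0$. By (8), $V\to0$, so $\Psi(x)$ has the same limit as $W$. These statements carry over to the time $t$ because $ds/dt\to1/\tau$.

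(b) Let $\bar x\in\operatorname{argmin}\Phi$. The Lipschitz bound on $\nabla\Psi$ and the convexity inequality, both applied at $x(\sigma)$, give

$$\Psi(x(s))-\min\Psi\le\langle g(\sigma),x(s)-\bar x\rangle+\frac\ell2\Big(\int_\sigma^s|m|\Big)^2 .$$

Average this with respect to $dK(\sigma)/K(s)$ on $[0,s]$, and integrate the last term by parts. We obtain

$$\Psi(x(s))-\min\Psi+\frac12\big(|x-\bar x|^2\big)'(s)\le\frac\ell{K(s)}\int_0^sK(\sigma)|m(\sigma)|\int_\sigma^s|m(\sigma')|\,d\sigma'\,d\sigma .$$

For $\sigma\le\sigma'\le s$ we have $\omega(s-\sigma)\le\sqrt{\omega(s-\sigma)\,\omega(s-\sigma')}$. By (13), the right-hand side is therefore at most $\ell\,(\sqrt\omega*|m|)^2(s)$, which is integrable by Young's inequality.

It follows that $|x-\bar x|$ has a limit and that $\Psi(x)-\min\Psi$ is integrable. By (8) and part (a), $V$ is integrable too. Thus $W-\min\Psi$ is nonnegative, nonincreasing and integrable, hence $o(1/s)$. This proves the rate.

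By weak lower semicontinuity, every weak sequential cluster point of $x$ minimizes $\Phi$. Since the distance from $x$ to each minimizer has a limit, Opial's lemma [13] gives weak convergence. □

**Example 5.1.** Let $h(t)=e^{\gamma t}w(t)$ and $k=1+K$, where $\gamma>0$ and $w$ is continuous, positive and $P$-periodic. The successive periods preceding $t$ carry masses in geometric progression with ratio $e^{-\gamma P}$. Hence

$$\limsup A\le \frac{P}{1-e^{-\gamma P}}\le P+\frac1\gamma .$$

Theorem 5.2 applies whenever $L(P+1/\gamma)<\kappa_1$, regardless of the shape of $w$ and of the ratio $\max w/\min w$.

## 6. CONVERGENCE OF THE ENERGY FOR LONG MEMORIES

Fix positive maps $h_0,k_0$ of class $\mathcal C^2$ such that $h_0k_0$ is nondecreasing and tends to $+\infty$. Assume that the function $\eta$ associated with $h_0,k_0$ by (1) is nonincreasing and tends to $0$. It is then positive. For these weights and a convex coercive potential, [5, Prop. 4.2] states that the energy

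$$E(t)=\frac{k(t)}{2h(t)}\,|\dot x(t)|^2+\Phi(x(t))$$

tends to $\min\Phi$. We now allow any continuous positive $h,k$ with $k\sim k_0$, and measure the perturbation by

$$\delta=\frac{hk}{h_0k_0}-1,\qquad\Delta=\limsup_{t\to+\infty}\frac{|\delta(t)|}{\eta(t)} .$$

**Theorem 6.1.** *Let $h_0,k_0$ be as above.*

(a) *For every $\Delta_0>\pi/(4\sqrt L)$ there is a continuous positive $h$ with the following properties. With $k=k_0$ we have $\Delta\le\Delta_0$, and every nonzero solution of $(S)$ for $\Phi(x)=Lx^2/2$ on $\mathbb R$ is unbounded.*

(b) *Assume that $k\sim k_0$ and $\Delta<\pi/(4\sqrt L)$. If $\Phi:H\to\mathbb R$ is convex and coercive with $L$-Lipschitz gradient, then $E(t)\to\min\Phi$ along every solution of $(S)$.*

*Proof.* Put $\Psi=(\Phi-\min\Phi)/L$ and

$$s=\sqrt L\int_{t_0}^t\frac{\sqrt{h_0k_0}}k,\qquad m=\frac{\sqrt L}{\sqrt{h_0k_0}}\int_{t_0}^th\,\nabla\Psi(x),\qquad b_0=\frac{\eta}{2\sqrt L}.$$

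Then (6) holds with $\ell=1$, $c=1+\delta$ and $b=b_0\,k/k_0$. The function $b$ is bounded, and $b\,ds=\frac12\,d\ln(h_0k_0)$. So $s$ ranges over $[0,+\infty)$, and $\int_0^{+\infty}b_0\,ds=+\infty$. As a function of $s$, $b_0$ is of class $\mathcal C^1$ and decreases to $0$.

(a) Here $b=b_0$, and the time $s$ does not depend on $h$. Let $\gamma=2\Delta_0\sqrt L>\pi/2$. The mean values of $|\sin\phi\cos\phi|$ and $\sin^2\phi$ are $1/\pi$ and $1/2$. Hence there is a smooth $\pi$-periodic $f$, with $|f|\le1$, such that

$$G(\phi)=\gamma f(\phi)\sin\phi\cos\phi-\sin^2\phi$$

has mean value $\bar G>0$. Let $b_1=\min(\gamma b_0,1/2)$, and let $\phi$ solve

$$\phi'=1+b_1f(\phi)\cos^2\phi-b_0\sin\phi\cos\phi,\qquad\phi(0)=0 .$$

Define $\delta=b_1f(\phi)$ and $h=(1+\delta)h_0$. Then $h>0$ and $\Delta\le\Delta_0$.

By linearity it suffices to consider the solution starting from $(x,m)=(1,0)$. Passing to polar coordinates and using uniqueness, we see that it equals $\rho\,(\cos\phi,\sin\phi)$, where $(\ln\rho)'=b_0G(\phi)$ for large $s$. Let $\Gamma$ be a periodic primitive of $G-\bar G$. Since $\phi'=1+O(b_0)$,

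$$(\ln\rho)'=\bar G\,b_0+b_0\,\big(\Gamma(\phi)\big)'+O(b_0^2).$$

The middle term has a bounded primitive, by integration by parts and the monotonicity of $b_0$. Hence $\ln\rho\sim\bar G\int_0^sb_0\to+\infty$. Since $\phi\to+\infty$, the function $x$ is unbounded.

(b) Choose $0<\gamma_0<\gamma<\pi/2$ such that $|\delta|\le\gamma_0b_0$ for large $s$. Let $w$ be the odd function defined for $z\ge0$ by

$$w(z)=\gamma\Big(\frac{z^2}2-\frac{z+(1+z^2)\arctan z}\pi\Big).$$

It is of class $\mathcal C^1$, and $w'(z)=\frac{2\gamma}\pi\big(z\arctan\frac1z-1\big)$ for $z\ne0$. Thus $w'<0$, and both $(1+z^2)w'$ and $w$ are bounded. Direct substitution gives

$$2zw-(1+z^2)w'=\frac{2\gamma}\pi-\gamma|z| . \tag{14}$$

Put $V=|m|^2\big(\frac12+b_0w(z)\big)$ where $m\neq0$, and $V=0$ elsewhere. Let $W=\Psi(x)+V$. For large $s$ we have $|m|^2/4\le V\le|m|^2$. Since $w'<0$, Proposition 3.1 gives, almost everywhere on $\{m\ne0\}$,

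$$\begin{aligned}\frac{W'}{|m|^2}&\le-z+(cz-b)(1+2b_0w)-b_0w'\,(1-bz+cz^2)+b_0'w\\&=\delta z\,(1+2b_0w)-b+b_0\big(2zw-(1+z^2)w'\big)+b_0'w+O(b_0^2).\end{aligned}$$

The remainder equals $-2bb_0w+b_0w'(bz-\delta z^2)$, so its bound is uniform in $z$.

For large $s$ we have $|\delta z(1+2b_0w)|\le\gamma b_0|z|$. We also know that $b\sim b_0$ and $2\gamma/\pi<1$. By (14), there are therefore $\varepsilon,C>0$ and $s_0$ such that

$$W'\le\big(-\varepsilon b_0+C|b_0'|\big)|m|^2\qquad\text{a.e. on }\{m\ne0\}\cap[s_0,+\infty).$$

Lemma 3.1 allows us to integrate this inequality across the zeros of $m$. Since $|m|^2\le4W$ and $b_0'$ is integrable, Gronwall's lemma shows that $W$ is bounded. It follows that $W$ has a limit and that $\int_{s_0}^{+\infty}b_0|m|^2<+\infty$. The map $m$ is bounded, and so is $x$ by coercivity.

Let $\bar x$ be a minimizer, and put $j=\langle m,x-\bar x\rangle$. The function $j$ is bounded, and convexity gives

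$$c\,\Psi(x)\le c\,\langle g,x-\bar x\rangle=j'+bj+|m|^2 .$$

Multiply by $b_0$ and integrate over $[s_0,s]$. The integrals of $b_0j'$ and $b_0|m|^2$ stay bounded, and the integral of $b_0bj$ is $o\big(\int_{s_0}^sb_0\big)$. Since $c\to1$, we obtain $\int_{s_0}^sb_0W=o\big(\int_{s_0}^sb_0\big)$. So the limit of $W$ is $0$. Finally,

$$E-\min\Phi=L\Big(\Psi(x)+\frac{|m|^2}{2c}\Big)\to0 .\qquad\square$$

**Example 6.1.** Let $h(t)=t^\alpha(1+\delta(t))$ and $k(t)=t^\beta$ for $t\ge1$, with $\alpha+\beta>0$ and $\beta-\alpha<2$. The critical size of $\delta(t)$ is

$$\frac{\pi(\alpha+\beta)}{4\sqrt L}\;t^{(\beta-\alpha-2)/2}.$$

Consider in particular nearly uniform memories, with $k(t)=t$ and $|h(t)-1|\le M/\sqrt t$. If $M<\pi/(4\sqrt L)$, the energy tends to $\min\Phi$ for every convex coercive potential with $L$-Lipschitz gradient. If $M>\pi/(4\sqrt L)$, trajectories can be unbounded, although $h\to1$ and $k\sim K$.
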